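\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pM}{p_{\mathrm{M}}}
\newcommand{\pAM}{p_{\mathrm{AM}}}

\title{Maximum-Entropy Copulas: A Short Dual Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Kom Samo (2021): under a feasible constraint $E[\phi(u)]=\alpha$, there is a unique copula of maximum entropy, its density is $e^{\theta^T\phi(u)}\prod_i f_i(u_i)$, and it satisfies a Pythagorean identity. The proof rests on two algebraic identities. They show that (i) the densities along a minimizing sequence of the dual problem converge, and (ii) their limit keeps the exponential form. Beyond these we use only textbook real analysis. The theorem as printed is false for some $\phi$. We prove it as printed for polynomial statistics, which are the ones its author uses, and more generally in every case where $\phi$ is bounded and the conclusion is true. Existence and uniqueness hold for every bounded $\phi$. The same argument yields the convex program and the consistency of the associated estimator.
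\end{abstract}

\section{Introduction}
The mutual information of two continuous random vectors is a signed sum of three copula entropies. The MIND estimator (Kom Samo, 2021) replaces each of them by the largest entropy compatible with finitely many observed moments. Its foundation is Theorem 3.1 of that paper, which describes the maximizing copula.

The original proof follows the \emph{primal approach}. It takes the existence of $I$-projections, their transitivity, and the form of their densities from Csisz\'ar (1975). The last of these citations carries the difficulty. The cited product form concerns marginal constraints alone, whereas it is applied to a set that also has moment constraints. Its own derivation relies on the closedness of a space of sums of univariate functions, which can fail (R\"uschendorf and Thomsen, 1993). Complete treatments of marginal constraints are given by Borwein, Lewis and Nussbaum (1994), on which Sei and Yano (2024) build, and by Nutz (2022). Bedford and Wilson (2014) study bivariate copulas with moment constraints.

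Entropic optimal transport offers other ways to construct the factors $f_i$. Carlier and Laborde (2020) use local and global inverse function theorems. Di Marino and Gerolin (2020) solve the dual problem through a priori estimates on entropic transforms and compactness. Brannan and Gerolin (2027) extend that method to integrable costs, and deduce from the existence of an optimizer that optimizing sequences converge. In these works the kernel $e^{\theta^T\phi}$ is given. Here $\theta$ is unknown too, so each would need a second argument to produce a Lagrange multiplier.

The \emph{dual approach} we follow proves convergence first and reads the optimizer off the limit. It finds $\theta$ and the $f_i$ together, in any dimension. It needs no projection theorem, multiplier theorem, fixed point or weak compactness, and no a priori bound on the parameters.

The ingredients have precedents. Our dual functional is that of Nguyen, Wainwright and Jordan (2010) and of entropic transport, and Kom Samo (2021) uses it for estimation. Parallelogram arguments for entropy go back to Csisz\'ar (1975), and identity (\ref{eq:mid}) below is an unnormalized version of one used for log-convex families by Csisz\'ar and Mat\'u\v{s} (2003). Freezing a base point to factor a limit is a known device (Borwein and Lewis, 1992; Nutz, 2022). For $d=2$, identity (\ref{eq:cross}) is the cross-ratio with which Chen and Sei (2022) eliminate the $f_i$. Analyticity plays the role of the pseudo-Haar condition of Borwein and Lewis (1991), and the closing computation of the Pythagorean identity is classical. Our contribution is to combine these into a proof that needs nothing else, and to settle the scope of the theorem.

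Section 2 fixes notation. Section 3 states the theorem and the one lemma behind it, and Section 4 draws the consequences for estimation. Appendix A contains counterexamples. The entire proof of the main theorem is in Appendices B.1 and B.2.

\section{Background}
Unmarked integrals are Lebesgue integrals over $[0,1]^d$, or over $[0,1]$ for univariate functions. Functions are Borel, and densities that agree almost everywhere (a.e.) are identified. A \textbf{copula density} is a probability density on $[0,1]^d$ with uniform marginals. We write
\[
h(p)=-\int p\log p\in[-\infty,0],\qquad \KL(p\|r)=\int p\log\frac pr ,
\]
and recall that $\KL(p\|r)\ge0$, with equality only when $p=r$.

Throughout, $\phi:[0,1]^d\to\R^q$ is bounded and its first coordinate is $1$. Boundedness is implicit in Kom Samo (2021), whose proof uses $\phi$ as a test function for convergence in total variation. Without it a maximizer may not exist (Appendix A.3).

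For analytic statistics we use two standard facts. First, by Lebesgue's density theorem, a set of positive measure fills a proportion arbitrarily close to $1$ of some axis-parallel cube. Second, a real-analytic function on a connected open subset of $\R^N$ that vanishes on a set of positive measure vanishes identically (see Mityagin, 2020).

\section{Maximum Entropy Through the Dual Problem}
\subsection{Motivation and Roadmap}
Moment constraints and marginal constraints both prescribe the integrals of bounded test functions, so we treat them together. Let $V$ be a vector space of bounded functions on $[0,1]^d$ that contains the constants, and let $p_0$ be a probability density with finite entropy. Call an integrable $p\ge0$ \textbf{feasible} if $\int pT=\int p_0T$ for all $T\in V$. Set
\[
J(T)=\int\left(e^T-1-p_0T\right),\qquad v=\inf_{T\in V}J(T).
\]
The infimum need not be attained. However, expanding a square gives
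\begin{equation}\label{eq:mid}
\int\left(e^{S/2}-e^{T/2}\right)^2=J(S)+J(T)-2J\left(\frac{S+T}{2}\right),
\end{equation}
so any two near-minimizers have nearby exponentials. This leads to the following lemma, proved in Appendix B.1.

\begin{lemma}\label{lem:dual}
The number $v$ is finite, and there are $T_n\in V$ such that $e^{T_n}$ converges a.e.\ to a feasible density $r$. This density is positive a.e.\ on $\{p_0>0\}$, it is the unique feasible density of maximum entropy, and $h(r)=v$.
\end{lemma}

What remains is to show that $r$ has the same form as the functions $e^{T_n}$. We do so by writing that form as an identity between values at $d+2$ points, and passing to the limit.

\subsection{Maximum-Entropy Copulas}
Let $\mathcal C_d$ be the set of copula densities on $[0,1]^d$. The problem of interest is
\begin{equation}
\max_{p\in\mathcal C_d}\ h(p)\quad\text{subject to}\quad\int p\,\phi=\alpha. \tag{MIND}
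\end{equation}
We name two properties, either of which will suffice.
\begin{itemize}
\item[(R1)] The coordinates of $\phi$ are polynomials or, more generally, real-analytic on $(0,1)^d$.
\item[(R2)] Some density that satisfies the constraints and has finite entropy is positive a.e.
\end{itemize}

\begin{theorem}\label{theo:main}
Suppose that some copula density $p_0$ with finite entropy satisfies $\int p_0\phi=\alpha$. Then (MIND) has a unique solution $\pM$. If (R1) or (R2) holds, then
\begin{equation}\label{eq:form}
\pM(u)=e^{\theta^T\phi(u)}\prod_{i=1}^d f_i(u_i)
\end{equation}
for some $\theta\in\R^q$ and positive functions $f_i$ with $\log f_i\in L_\infty([0,1])$. In that case no other copula density satisfying the constraint has this form, even with $\log f_i\in L_1([0,1])$, and every $p\in\mathcal C_d$ with $\int p\phi=\alpha$ satisfies
\begin{equation}\label{eq:pyth}
h(\pM)-h(p)=\KL(p\|\pM).
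\end{equation}
\end{theorem}

The proof is in Appendix B.2.

Kom Samo (2021) states these conclusions, with $\log f_i\in L_1$, without assuming (R1) or (R2). In that generality both (\ref{eq:form}) and (\ref{eq:pyth}) are false (Appendices A.1 and A.2). \emph{The added hypothesis excludes no case in which the printed conclusion is true}: if $\pM$ has the form (\ref{eq:form}) with $\log f_i\in L_1$, then $\pM$ is positive a.e., so (R2) holds. For polynomial statistics, the original hypotheses are all that is needed.

\section{Estimation}
The other results on which the estimator rests follow by changing the space $V$.

\subsection{Convex Estimation}
Let (A-MIND) be the problem (MIND) with $\mathcal C_d$ replaced by the set of all probability densities on $[0,1]^d$. For this problem, (R2) does not require uniform marginals. Consider also the convex program
\begin{equation}
\min_{\theta\in\R^q}\ \int e^{\theta^T\phi}-\theta^T\alpha. \tag{CVX-MIND}
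\end{equation}

\begin{theorem}\label{theo:amind}
Suppose that some density $p_0$ with finite entropy satisfies $\int p_0\phi=\alpha$. Then (A-MIND) has a unique solution $\pAM$. Under (R1) or (R2), the program (CVX-MIND) has a minimizer, and every minimizer $\theta$ satisfies $\pAM=e^{\theta^T\phi}$ and $h(\pAM)=-\theta^T\alpha$. In that case $\pAM$ is the only density of this form that satisfies the constraint, and $h(\pAM)-h(p)=\KL(p\|\pAM)$ for every density $p$ with $\int p\phi=\alpha$.
\end{theorem}

This corresponds to Theorem 3.2 and Lemma 4.2 of Kom Samo (2021). The proof is in Appendix B.3.

\subsection{Consistency}
Let the true copula density $c$ have finite entropy. Let $\psi_m$ be bounded vector-valued statistics, and put $\beta_m=\int c\,\psi_m$. Let $\phi_m^k$ consist of $1$, the monomials $u_i^j$ for $i\le d$ and $1\le j\le k$, and $\psi_m$. Write $H_m^k(\beta)$ for the supremum in (A-MIND) when their expectations are set to $1$, $1/(j+1)$ and $\beta$ respectively. Write $H_m$ for the value of (MIND) with $\phi=(1,\psi_m)$ and $\alpha=(1,\beta_m)$.

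\begin{theorem}\label{theo:cons}
\begin{itemize}
\item[(A)] For every $m$, $H_m^k(\beta_m)\to H_m$ as $k\to\infty$.
\item[(B)] Fix $k$. If the uniform distance from each continuous function to the span of $\phi_m^k$ tends to $0$ as $m\to\infty$, then $H_m^k(\beta_m)\to h(c)$.
\item[(C)] Fix $m$ and $k$. Suppose that the coordinates of $\phi_m^k$ are linearly independent in $L_2$, and that (R1) or (R2) holds at $\beta_m$. If $\hat\beta_{m,n}\to\beta_m$ in probability, then $H_m^k(\hat\beta_{m,n})\to H_m^k(\beta_m)$ in probability.
\end{itemize}
\end{theorem}

The proof is in Appendix B.4. Together these statements give the two limits of Theorem 4.1 of Kom Samo (2021), with $n\to\infty$ taken first. Some restriction on the order is needed, since consistency for each $m$ says nothing about $\hat\beta_{m,n}$ when $n\le m$.

\section{Conclusion}
The maximum-entropy copula is the limit of the densities along a minimizing sequence of the dual problem. A midpoint identity gives the convergence, and a cross-ratio identity gives the form of the limit. For bounded statistics, the exponential form holds exactly when the constraints admit an a.e.\ positive copula density of finite entropy. For polynomial statistics, any copula density of finite entropy that meets the constraints is enough.

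\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item T. Bedford and K. J. Wilson (2014). On the construction of minimum information bivariate copula families. \emph{Ann. Inst. Statist. Math.} 66, 703--723.
\item J. M. Borwein and A. S. Lewis (1991). Duality relationships for entropy-like minimization problems. \emph{SIAM J. Control Optim.} 29, 325--338.
\item J. M. Borwein and A. S. Lewis (1992). Decomposition of multivariate functions. \emph{Canad. J. Math.} 44, 463--482.
\item J. M. Borwein, A. S. Lewis and R. D. Nussbaum (1994). Entropy minimization, DAD problems, and doubly stochastic kernels. \emph{J. Funct. Anal.} 123, 264--307.
\item Z. Brannan and A. Gerolin (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.
\item G. Carlier and M. Laborde (2020). A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52, 709--717.
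\item Y. Chen and T. Sei (2022). A proper scoring rule for minimum information copulas. arXiv:2204.03118.
\item I. Csisz\'ar (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.
\item I. Csisz\'ar and F. Mat\'u\v{s} (2003). Information projections revisited. \emph{IEEE Trans. Inform. Theory} 49, 1474--1490.
\item S. Di Marino and A. Gerolin (2020). An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm. \emph{J. Sci. Comput.} 85. arXiv:1911.06850.
\item Y.-L. Kom Samo (2021). Inductive mutual information estimation: a convex maximum-entropy copula approach. \emph{AISTATS}. arXiv:2102.13182.
\item B. S. Mityagin (2020). The zero set of a real analytic function. \emph{Math. Notes} 107, 529--530.
\item X. Nguyen, M. J. Wainwright and M. I. Jordan (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory} 56, 5847--5861.
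\item M. Nutz (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.
\item L. R\"uschendorf and W. Thomsen (1993). Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.} 17, 369--375.
\item T. Sei and K. Yano (2024). Minimum information dependence modeling. \emph{Bernoulli} 30. arXiv:2206.06792.
\item G. Simons (1977). An unexpected expectation. \emph{Ann. Probab.} 5, 157--158.
\end{list}

\appendix
\section{Further Details}
These examples explain the hypotheses of Theorem \ref{theo:main} and are not used in its proof. In each of them $\phi=(1,\psi)$ and $\alpha=(1,\beta)$.

\subsection{Feasibility Does Not Imply the Exponential Form}
Take $d=2$, $\psi(u)=\max\{0,-(u_1-\frac12)(u_2-\frac12)\}$ and $\beta=0$. The constraint says that $p$ vanishes outside $[0,\frac12]^2\cup[\frac12,1]^2$. The copula density equal to $2$ on this set satisfies it and has entropy $-\log2$. A density of the form (\ref{eq:form}) with $\log f_i\in L_1$ is positive a.e., so it cannot satisfy the constraint.

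\subsection{Feasibility Does Not Imply the Pythagorean Identity}
This example is in the spirit of Simons (1977). Take $d=3$. On the indices $(n,j)$, with $n\ge0$ and $0\le j\le5$, define a probability $\mu$ and a signed measure $w$ by
\[
18\,\mu(n,j)=\begin{cases}3\cdot4^{-n},& j\text{ even},\\ 2^{-n},& j\text{ odd},\end{cases}
\qquad 18\,w(n,j)=(-1)^j2^{-n}.
\]
Partition the indices into classes in three ways, with $n\ge0$ arbitrary:
\begin{align*}
\Pi_1:&\quad \{(n,0),(n,1)\},\ \{(n,2),(n,3)\},\ \{(n,4),(n,5)\};\\
\Pi_2:&\quad \{(n,1),(n,2)\},\ \{(n,3),(n,4)\},\ \{(n,5),(n,0)\};\\
\Pi_3:&\quad \{(n,0),(n+1,3),(n+1,5)\},\ \{(n,1),(n+1,2),(n+1,4)\},\ \{(0,j):j\ge2\}.
\end{align*}
Cut the $i$-th axis into intervals, one for each class of $\Pi_i$, with length the $\mu$-mass of that class. Each index lies in three classes and so determines a box. These boxes are disjoint. Let $\psi$ be the indicator of the complement of their union, and let $\beta=0$.

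Averaging over each box preserves the constraints and does not lower entropy, so the maximizer is constant on boxes. Its box masses differ from $\mu$ by a vector that sums to zero on every class. The partitions $\Pi_1$ and $\Pi_2$ force such a vector to be $(-1)^jz_n$, and $\Pi_3$ forces $z_n=2z_{n+1}$. The candidates are therefore the densities $\pi_t$ with box masses $\mu+tw$. These masses are non-negative exactly when $0\le t\le1$.

On each box, $\log\pi_0$ is $\log\mu$ minus the logarithms of the three side lengths. All four terms are $O(n+1)$, so their sums against $w$ converge absolutely. The side lengths contribute nothing, because $w$ sums to zero on each class. Hence
\[
h(\pi_0)-h(\pi_t)-\KL(\pi_t\|\pi_0)=\int(\pi_t-\pi_0)\log\pi_0
=\frac t6\sum_{n\ge0}2^{-n}\log(3\cdot2^{-n})=\frac t3\log\frac32 .
\]
Thus $\pM=\pi_0$, and (\ref{eq:pyth}) fails at $p=\pi_t$ for every $t\in(0,1]$.

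\subsection{Unbounded Statistics May Admit No Maximizer}
Take $d=2$, $\psi(u)=|u_1-u_2|^{-1/2}$ off the diagonal, and $\beta=16/3$. Since $\int\psi=8/3$, the uniform density violates the constraint, and it is the only density with entropy $0$. Let $b_n$ equal $n$ on the $n$ diagonal squares of side $1/n$, and $0$ elsewhere. Then $\int b_n\psi=\frac83\sqrt n$ and $h(b_n)=-\log n$. For $n\ge5$ and $\epsilon_n=1/(\sqrt n-1)$, the positive copula density $1-\epsilon_n+\epsilon_nb_n$ satisfies the constraint. By concavity its entropy is at least $-\epsilon_n\log n$, which tends to $0$. The supremum is therefore $0$ and is not attained.

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:dual}}
For $x\ge0$ and $t\in\R$ we have
\begin{equation}\label{eq:young}
e^t-xt-x+x\log x\ge0 ,
\end{equation}
as is seen by minimizing over $t$. Integrating with $x=p$ and $t=T$ gives $h(p)\le J(T)$ for all feasible $p$ and $T\in V$. So $h(p)\le v$ for all feasible $p$, and $-\infty<h(p_0)\le v\le J(0)=0$.

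\medskip\noindent\textbf{Convergence:} Choose $T_n\in V$ with $J(T_n)\to v$, and put $r_n=e^{T_n}$. By (\ref{eq:mid}),
\[
\int\left(\sqrt{r_n}-\sqrt{r_l}\right)^2\le J(T_n)+J(T_l)-2v\longrightarrow0\qquad(n,l\to\infty).
\]
Thus $\sqrt{r_n}$ converges in $L_2$, and so $r_n$ converges in $L_1$ to a finite function $r\ge0$. Passing to a subsequence, we may assume that it also converges a.e.

\medskip\noindent\textbf{Feasibility:} For $S\in V$ and $t\in\R$,
\[
v\le J(T_n+tS)=J(T_n)+\int r_n\left(e^{tS}-1\right)-t\int p_0S .
\]
As $S$ is bounded, letting $n\to\infty$ gives $\int r(e^{tS}-1)-t\int p_0S\ge0$. Equality holds at $t=0$, so the derivative there vanishes: $\int rS=\int p_0S$.

\medskip\noindent\textbf{Positivity:} The functions $r_n-p_0T_n-p_0+p_0\log p_0$ are non-negative by (\ref{eq:young}), and their integrals $J(T_n)-h(p_0)$ are bounded. They tend to $+\infty$ a.e.\ on $\{r=0,\ p_0>0\}$. By Fatou's lemma this set is null.

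\medskip\noindent\textbf{Optimality:} Since $\int r_n\to\int r=1$ and $J(T_n)\to v$, we have $-\int p_0T_n\to v$. For $0<s<1$, Jensen's inequality gives $\int|r_n^s-r^s|\le\int|r_n-r|^s\le(\int|r_n-r|)^s\to0$. Therefore $v\le\lim_nJ(sT_n)=\int r^s-1+sv$, that is,
\[
v\le\int\frac{r^s-r}{1-s}.
\]
The integrand is integrable and, by convexity of $s\mapsto r^s$, decreases to $-r\log r$ as $s\uparrow1$. Monotone convergence gives $v\le h(r)$. Hence $r$ is a maximizer and $h(r)=v$. It is the only one because the feasible set is convex and $-x\log x$ is strictly concave. \qed

\subsection{Proof of Theorem \ref{theo:main}}
\textbf{Existence and uniqueness:} Let $V$ consist of the functions $\theta^T\phi(u)+\sum_ig_i(u_i)$, with $\theta\in\R^q$ and $g_i$ bounded. The feasible densities are then exactly the copula densities with $\int p\phi=\alpha$. Under (R2), choose $p_0$ positive a.e. Lemma \ref{lem:dual} gives the unique solution $r=\pM$ as the a.e.\ limit of functions
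\[
r_n(u)=\exp\Big(\theta_n^T\phi(u)+\sum_ig_{n,i}(u_i)\Big).
\]

\medskip\noindent\textbf{Form of the density:} For $a,u\in[0,1]^d$, let $a^i$ be the point $a$ with its $i$-th coordinate replaced by $u_i$, and set
\[
\Delta(a,u)=\phi(u)+(d-1)\phi(a)-\sum_{i=1}^d\phi(a^i).
\]
The same combination of values vanishes for any function of a single coordinate. The $g_{n,i}$ therefore cancel, and
\begin{equation}\label{eq:cross}
r_n(u)\,r_n(a)^{d-1}=e^{\theta_n^T\Delta(a,u)}\prod_{i=1}^dr_n(a^i).
\end{equation}
If $a$ and $u$ are independent and uniform on an axis-parallel cube, then each of the $d+2$ points $a,u,a^1,\dots,a^d$ is uniform on that cube. In particular, for a.e.\ pair $(a,u)$ we have $r_n\to r$ at all of these points. Call the pair \emph{good} if $r$ is also positive at all of them.

Let $L$ be the set of $x\in\R^q$ for which $\theta_n^Tx$ has a finite limit. It is a linear subspace on which the limit is linear, so the limit equals $\theta^Tx$ for some fixed $\theta\in\R^q$. By (\ref{eq:cross}), $\Delta(a,u)\in L$ for every good pair. We claim that $\Delta(a,u)\in L$ for a.e.\ pair.
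\begin{itemize}
\item Under (R2), $r>0$ a.e.\ by Lemma \ref{lem:dual}, so a.e.\ pair is good.
\item Under (R1), take a cube in $[0,1]^d$ of which $\{r=0\}$ fills a proportion less than $1/(d+2)$. A union bound over the $d+2$ points shows that the good pairs have positive measure. For each $y\perp L$, the analytic function $y^T\Delta$ vanishes on the good pairs, hence on all of $(0,1)^{2d}$.
\end{itemize}
This proves the claim. Letting $n\to\infty$ in (\ref{eq:cross}) now gives, for a.e.\ pair,
\[
r(u)\,r(a)^{d-1}=e^{\theta^T\Delta(a,u)}\prod_{i=1}^dr(a^i).
\]
By Fubini's theorem we can fix $a$, with $r(a)>0$, so that this holds for a.e.\ $u$. The point $a^i$ then depends on $u_i$ only. This is (\ref{eq:form}) with $f_i(u_i)=r(a^i)e^{-\theta^T\phi(a^i)}$, up to a positive constant that we absorb into $f_1$.

\medskip\noindent\textbf{Bounds on the factors:} With $C=\exp\sup|\theta^T\phi|$ we have $r/C\le\prod_jf_j\le Cr$ a.e. Integrating over the cube shows that $0<\int f_j<\infty$ for each $j$. Since $r$ has uniform marginals, integrating over all coordinates except $u_i$ gives
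\[
1/C\le f_i(u_i)\prod_{j\ne i}\int f_j\le C\quad\text{for a.e. }u_i.
\]
Hence $\log f_i\in L_\infty$.

\medskip\noindent\textbf{Pythagorean identity:} Let $\rho$ be any feasible density of the form (\ref{eq:form}) with $\log f_i\in L_1$. For every feasible $p$, the function $p\log\rho$ is integrable and
\[
\int p\log\rho=\theta^T\alpha+\sum_i\int\log f_i .
\]
The right side does not depend on $p$, and taking $p=\rho$ shows that it equals $-h(\rho)$. Therefore $\KL(p\|\rho)=h(\rho)-h(p)$, both sides being $+\infty$ when $h(p)=-\infty$. It follows that $\rho$ is a maximizer, so $\rho=\pM$, and (\ref{eq:pyth}) holds. \qed

\subsection{Proof of Theorem \ref{theo:amind}}
Apply Lemma \ref{lem:dual} to $V=\{\theta^T\phi:\theta\in\R^q\}$, choosing $p_0>0$ a.e.\ under (R2). It gives the unique solution $r=\pAM$ as an a.e.\ limit of functions $e^{\theta_n^T\phi}$. Define $L$ and $\theta$ as in Appendix B.2. Then $\phi(u)\in L$ a.e.\ on $\{r>0\}$. Under (R2) this set has full measure. Under (R1) it has positive measure, so $y^T\phi$ vanishes on $(0,1)^d$ for each $y\perp L$. In both cases $r=e^{\theta^T\phi}$ a.e.

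The last step of Appendix B.2, with all $f_i=1$, gives $h(r)=-\theta^T\alpha$, the Pythagorean identity, and uniqueness among densities of this form. Finally, the objective of (CVX-MIND) is $J(\theta^T\phi)+1$, and our $\theta$ has $J(\theta^T\phi)=-\theta^T\alpha=h(r)=v$. So $\theta$ is a minimizer, and by (\ref{eq:mid}) every minimizer gives the same density. \qed

\subsection{Proof of Theorem \ref{theo:cons}}
Take $p_0=c$. By Lemma \ref{lem:dual}, $H_m^k(\beta_m)$ is the infimum of $J$ over the span of $\phi_m^k$, and $H_m$ is its infimum over the space $V$ of Appendix B.2. The functional $J$ is continuous along uniformly bounded, a.e.\ convergent sequences. By the theorems of Lusin and Weierstrass, every bounded function on $[0,1]$ or $[0,1]^d$ is the limit of such a sequence of polynomials.

\medskip\noindent\textbf{(A):} The spans of $\phi_m^k$ increase with $k$ and lie in $V$. Approximating each $g_i$ by polynomials shows that the infimum of $J$ over their union is $H_m$.

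\medskip\noindent\textbf{(B):} Since $c$ is feasible, $H_m^k(\beta_m)\ge h(c)$. By hypothesis, $\limsup_mH_m^k(\beta_m)\le J(T)$ for every continuous $T$, hence for every bounded $T$. Let $T_N$ be $\log c$ clipped to $[-N,N]$. Then $e^{T_N}\le1+c$ and $|cT_N|\le|c\log c|$, so $J(T_N)\to h(c)$ by dominated convergence.

\medskip\noindent\textbf{(C):} Write $\phi=\phi_m^k$ and $\alpha=\int c\phi$. The matrix $\Gamma=\int\phi\phi^T$ is invertible. By Theorem \ref{theo:amind}, $\pAM$ is bounded above and bounded away from $0$. For $\alpha'$ near $\alpha$ with first coordinate $1$, the function $\pAM+\phi^T\Gamma^{-1}(\alpha'-\alpha)$ is therefore a bounded density with moments $\alpha'$. So $H_m^k$ is finite near $\beta_m$. It is concave because $h$ is, and hence continuous at $\beta_m$. The continuous mapping theorem completes the proof. \qed

\end{document}
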